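# On the Capacity of the Two-User Gaussian Multiple Access Channel with Feedback: Sum Computation and Split State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Gaussian multiple access channel (MAC) with feedback, a known interference can be removed by precancelling its effect on a linear receiver. We ask whether one transmitter can supply this precancellation to the other over the channel itself. It can, although its report is further interference. Two capacity results follow, for all powers $P_1,P_2$ and every noise variance $N$, with noiseless feedback to one transmitter.

First, the capacity for computing the integer sum of two messages is the cut-set bound $\frac12\log(1+\min\{P_1,P_2\}/N)$. Second, suppose the interference has two independent Gaussian components, and each transmitter knows its own non-causally and the other strictly causally. In the strong-interference limit, the capacity region is the triangle with that same sum rate. Both results extend to multiple antennas.

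On the scalar channel without feedback, we show that the first rate is unattainable for equal powers at every signal-to-noise ratio. The second is attainable exactly when $\sqrt{P_1P_2}\ge\min\{P_1,P_2\}+N$.

## I. Introduction

Additive interference known in advance to the transmitter does not reduce the capacity of a Gaussian channel [1]. With feedback, this has a simple proof due to Merhav and Weissman [2]. The Schalkwijk–Kailath (SK) receiver [3] is linear, so the interference shifts its estimate by one number, which the transmitter subtracts at the start. Wu, Vishwanath and Arapostathis [4] carried this precancellation over to Ozarow's scheme [5] for the two-user MAC.

The scheme of [4] uses the interference in two ways. Its future fixes the initial condition, and its past is removed from the feedback. The authors remark that their method needs non-causal knowledge at both transmitters. We ask what can be done when the past is still shared but the knowledge of the future is split. One transmitter could report its share of the correction to the other. The report, however, travels over the same channel, and must itself be precancelled.

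Two related problems have been studied without feedback. In the doubly dirty MAC of Philosof, Zamir, Erez and Khisti [6], each transmitter knows only its own strong interference. The sum rate is at most $\frac12\log(1+\min\{P_1,P_2\}/N)$, and lattice strategies attain this when $\sqrt{P_1P_2}\ge\min\{P_1,P_2\}+N$. In compute-and-forward [7], [8], the receiver wants the sum of the messages. For equal powers $P$, lattice codes give $\frac12\log(\frac12+P/N)$ in both problems, against the upper bound $\frac12\log(1+P/N)$.

Feedback has been used for computation on an erasure MAC [9] and in a two-receiver network [10]. Discrete MACs with two states and feedback appear in [11]. We know of no earlier scheme that closes the Gaussian gap at equal powers.

### A. Our contributions

We show that the circularity above can be resolved at no cost in rate, by computing the reports backward in time. This gives:

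- the feedback capacity for computing a sum over the two-user Gaussian MAC;
- the strong-interference capacity region with split state information and feedback;
- the same two results for arbitrary channel matrices.

The scheme needs only an ordinary single-user code and a scalar recursion. We also prove two converses without feedback, which show that the gains are gains in capacity and not only over known schemes.

### B. Organization

Section II gives the model and Section III states the results. Section IV contains the coding scheme. The converses and the vector case are proved in Section V, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $P_{\min}=\min\{P_1,P_2\}$. We write $X^k=(X(1),\dots,X(k))$ and drop the superscript when $k=n$. An integer nearest to $x$ is denoted $\lfloor x\rceil$. The conditional entropy power of a random vector $V\in\mathbb R^n$ is
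$$\mathsf N(V|F)=\frac1{2\pi e}\,e^{2h(V|F)/n}.$$

We use three standard results.

1. *Channel coding* [12]. At any rate below capacity, a scalar or vector Gaussian channel has codes whose codewords all meet the power constraint and whose maximal error probability decays exponentially in the length.
2. *The entropy power inequality (EPI)* [13]. If $U$ and $V$ are independent given $F$, then $\mathsf N(U+V|F)\ge\mathsf N(U|F)+\mathsf N(V|F)$.
3. *Talagrand's inequality* [14]. Any random vector $U$ can be coupled with $G\sim\mathcal N(0,\sigma^2I)$ so that $\mathbb E\|U-G\|^2\le2\sigma^2D_{\rm KL}(P_U\|P_G)$.

### B. Models and definitions

The channel is
$$Y(k)=X_1(k)+X_2(k)+S_1(k)+S_2(k)+Z(k),\tag{1}$$
where $Z$ is i.i.d. $\mathcal N(0,N)$. Transmitter $T_i$ has a message $W_i$, uniform on $\{0,\dots,\lceil e^{nR_i}\rceil-1\}$. The messages, the two state sequences and the noise are mutually independent. We put $W=(W_1,W_2)$ and assume $P_1,P_2,N>0$.

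**Definition 2.1.** A *feedback code* consists of encoders
$$X_i(k)=f_{i,k}\bigl(W_i,\,S_i^n,\,S_{3-i}^{k-1},\,Y^{k-1}\bigr),\qquad \|X_i\|^2\le nP_i,\tag{2}$$
and a decoder that sees only $Y^n$. In a code *without feedback*, the argument $Y^{k-1}$ is removed and the others are kept.

**Definition 2.2.** Let $S_1=S_2=0$ and $R_1=R_2=R$. The *computation capacity* is the supremum of the rates $R$ at which the integer $W_1+W_2$ can be decoded with vanishing average error probability. It is denoted $C^+_{fb}$ with feedback and $C^+_{nf}$ without.

**Definition 2.3.** Let $S_1$ and $S_2$ be i.i.d. $\mathcal N(0,Q)$. Let $\mathcal C_{fb}(Q)$ be the closure of the set of pairs $(R_1,R_2)$ at which feedback codes deliver $W$ with vanishing average error probability. The *strong-interference capacity region* is $\mathcal C_{fb}=\bigcap_{Q>0}\mathcal C_{fb}(Q)$. The region $\mathcal C_{nf}$ is defined in the same way without feedback.

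## III. Main results

**Theorem 3.1.** *For all $P_1,P_2,N$,*
$$C^+_{fb}=C(P_{\min}/N).$$
*Feedback to either one of the transmitters suffices.*

With feedback, the term $\frac12$ in the compute-and-forward rate therefore becomes $1$.

For the channel with states, define
$$\mathcal T=\{(R_1,R_2)\in\mathbb R_+^2:\ R_1+R_2\le C(P_{\min}/N)\}.$$

**Theorem 3.2.** *For the encoders (2) and all $P_1,P_2,N$,*
$$\mathcal C_{fb}=\mathcal T.$$
*For achievability, only one transmitter, either one, needs the feedback and the past of the other's state. The error probability vanishes uniformly over all messages and all real state sequences.*

The direct parts of both theorems come from one scheme, given in Section IV. The converses are in Section V-A.

The next two theorems concern codes without feedback.

**Theorem 3.3.** *If $P_1=P_2=P$, then $C^+_{nf}<C(P/N)$ for every $P/N>0$.*

**Theorem 3.4.** *$\mathcal C_{nf}=\mathcal T$ if and only if $\sqrt{P_1P_2}\ge P_{\min}+N$. When this condition fails, the largest sum rate in $\mathcal C_{nf}$ is strictly below $C(P_{\min}/N)$.*

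The "if" part is [6, Theorem 3], which achieves $\mathcal T$ under this condition without using the other transmitter's past state. We prove the necessity. The proofs of Theorems 3.3 and 3.4 are in Sections V-B and V-C.

Finally, consider the vector channel
$$Y(k)=H_1X_1(k)+H_2X_2(k)+S_1(k)+S_2(k)+Z(k)\in\mathbb R^d,\tag{3}$$
where $H_1,H_2$ are fixed known matrices and $Z(k)\sim\mathcal N(0,NI_d)$. In Definition 2.3 take $S_i(k)\sim\mathcal N(0,QI_d)$. Let $C_i$ be the capacity of the single-user channel $H_iX_i+Z$ with power $P_i$.

**Theorem 3.5.** *Theorems 3.1 and 3.2 hold for (3), with $\min\{C_1,C_2\}$ in place of $C(P_{\min}/N)$.*

No alignment between $H_1$ and $H_2$ is required. The proof is in Section V-D.

## IV. Precancellation on behalf of the other transmitter

### A. A coding scheme that adds modulo $M$

Fix $0<R<C(P_{\min}/N)$ and an integer $B\ge1$. Choose $a$ with $R<\log a<C(P_1/N)$, so that
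$$\sigma^2:=(a^2-1)N<P_1.$$
Let $m$ be large and let $M$ be any integer with $2\le M\le e^{mR}$.

Transmission lasts $n=(B+1)m^2$ channel uses, divided into blocks $b=0,\dots,B$. Each block is an $m\times m$ array, sent row by row. The index $(b,r,j)$ denotes block $b$, row $r$, column $j$. For each $1\le b\le B$ and $1\le j\le m$, transmitter $T_i$ holds a symbol $w_i(b,j)\in\{0,\dots,M-1\}$.

**Proposition 4.1.** *There is a feedback code from whose output the receiver recovers all the sums $w_1(b,j)+w_2(b,j)\bmod M$. Its error probability tends to zero as $m\to\infty$, uniformly over the symbols and the state sequences.*

In this code, $T_2$ sends codewords along the rows, and $T_1$ runs an SK recursion down each column. We write the recursion in the time-invariant form of [15], with the precancellation of [2], [4]. Rounded corrections modulo the number of messages are also used for channels with a helper [16].

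For any sequence $V$, define the linear functionals
$$\Lambda_{b,j}(V)=(1-a^{-2})\sum_{r=1}^m a^{1-r}\,V(b,r,j).$$
Since $R<C(P_2/N)$, there are codewords $c(0),\dots,c(2M-1)\in\mathbb R^m$ with $\|c(t)\|^2\le mP_2$ whose maximal error probability $\lambda_m$ in noise $Z$ satisfies $m\lambda_m\to0$.

**Before transmission.** $T_2$ builds its whole input backward in time. It sets $X_2=0$ in block $B$. Then, for $b=B,B-1,\dots,1$ and each $j$, it computes
$$t(b,j)=\Bigl(2w_2(b,j)-\bigl\lfloor 2M\Lambda_{b,j}(X_2+S_2)\bigr\rceil\Bigr)\bmod 2M,\tag{4}$$
and places $c(t(b,j))$ in row $j$ of block $b-1$. The right side of (4) involves $X_2$ only in block $b$, which has already been defined. The input obeys the power constraint and does not depend on $Z$.

**Row decoding.** At the end of each row, $T_1$ forms
$$Y-X_1-S_1-S_2=X_2+Z$$
on that row. In row $r$ of a block $b<B$, it decodes an index $\hat t(b+1,r)$ and subtracts the corresponding codeword. Call the remainder $\bar Z$. In block $B$ it takes $\bar Z=Z$, which it observes directly.

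**Initialization.** $T_1$ is silent in block $0$. In the first row of block $b\ge1$ it sends
$$X_1(b,1,j)=\Bigl(\frac{w_1(b,j)}M+\frac{\hat t(b,j)}{2M}-\Lambda_{b,j}(S_1)\Bigr)\bmod 1\ \in[0,1).\tag{5}$$

**Recursion.** In the remaining rows it sends
$$X_1(b,r+1,j)=a^{-1}X_1(b,r,j)-(a-a^{-1})\,\bar Z(b,r,j).\tag{6}$$
If a symbol would take its energy above $nP_1$, then $T_1$ is silent from that point on.

**Decoding.** The receiver outputs $\lfloor M\Lambda_{b,j}(Y)\rceil\bmod M$.

**Analysis.** Fix the symbols and the states. The input of the row decoder does not depend on what $T_1$ sends. Hence all rows are decoded correctly, except with probability at most $Bm\lambda_m$. It therefore suffices to analyze (5) and (6) with $\hat t=t$, $\bar Z=Z$ and no energy limit, and to show that the limit is not reached.

Fix a column, and write $x_r$ and $z_r$ for its inputs and noises. Define $x_{m+1}$ by (6) as well. Then
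$$x_r=a^{1-r}x_1+g_r,\qquad g_r=-(a-a^{-1})\sum_{q<r}a^{q+1-r}z_q.$$
Each $g_r$ is centered Gaussian, with variance at most $(a-a^{-1})^2N/(1-a^{-2})=\sigma^2$.

*Power.* The sum $\sum_{r\le m}g_r^2$ has mean at most $m\sigma^2$ and variance at most $3m^2\sigma^4$. These sums are independent across the $Bm$ columns. By Chebyshev's inequality, their total exceeds $n\sigma^2=Bm^2\sigma^2+m^2\sigma^2$ with probability at most $3B/m$. The terms $a^{1-r}x_1$ have total energy at most $Bm/(1-a^{-2})=o(n)$. Since $\sigma^2<P_1$, the triangle inequality gives $\|X_1\|^2\le nP_1$ with probability tending to one.

*Error.* Equation (6) can be rewritten as
$$(1-a^{-2})(x_r+z_r)=x_r-a^{-1}x_{r+1}.$$
Multiplying by $a^{1-r}$ and summing over $r$ gives
$$\Lambda_{b,j}(X_1+Z)=x_1-a^{-m}x_{m+1}.$$
By linearity, (5) and (4), we have modulo $M$
$$
\begin{aligned}
M\Lambda_{b,j}(Y)&\equiv w_1(b,j)+\tfrac12t(b,j)+M\Lambda_{b,j}(X_2+S_2)-Ma^{-m}x_{m+1}\\
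&\equiv w_1(b,j)+w_2(b,j)+\epsilon-Ma^{-m}x_{m+1},
\end{aligned}
$$
where the rounding error satisfies $|\epsilon|\le\frac14$. The output is thus correct whenever
$$1+|g_{m+1}|<\frac{a^m}{4M}.$$
The right side grows exponentially in $m$. By a union bound, this holds in all $Bm$ columns with probability tending to one.

None of these bounds depends on the symbols or the states, so Proposition 4.1 follows. ∎

**Remark 4.1.** The index $t(b,j)$ has the size of a single symbol, up to one bit. It carries the data of $T_2$, the correction for $S_2$ and the correction for the next reports, all at once. This is possible because $T_1$ never needs to separate the three.

### B. Achievability in Theorems 3.1 and 3.2

Let $M$ be the largest even integer not exceeding $e^{mR}$.

For Theorem 3.1, write each message with $Bm$ digits in base $M/2$ and use the digits as symbols. Every digit sum is less than $M$, so the receiver learns it exactly and obtains $W_1+W_2$.

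For Theorem 3.2, divide the columns between the users in any proportion. Each user sets its symbol to zero in the other's columns.

In both cases the rate, or the sum rate, tends to $RB/(B+1)$ as $m\to\infty$. Other blocklengths are handled by idling for $o(n)$ channel uses. Now let $B\to\infty$ and $R\uparrow C(P_{\min}/N)$. No ordering of the powers was assumed, so the transmitters may exchange roles. ∎

**Remark 4.2.** Taking $M$ prime in Proposition 4.1 gives componentwise sums over a growing prime field, which is the setting of [8].

## V. Proofs

### A. Converses for Theorems 3.1 and 3.2

The message $W_1$ is determined by $W_1+W_2$ and $W_2$. Also, $X_2(k)$ is determined by $(W_2,Y^{k-1})$ when there are no states. Fano's inequality gives
$$nR-o(n)\le I(W_1;Y|W_2)\le\sum_k h\bigl(X_1(k)+Z(k)\bigr)-h(Z)\le nC(P_1/N).$$
The same holds for user 2, which completes the proof of Theorem 3.1.

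For Gaussian states of variance $Q$, define
$$\Delta(V)=\tfrac12\log(4\pi eQ)-\tfrac1nh(V|W),$$
$$\varepsilon_Q=\tfrac12\log\frac{(\sqrt{2Q}+\sqrt{P_1}+\sqrt{P_2})^2+N}{2Q}.$$
For fixed powers and noise, $\varepsilon_Q\to0$ as $Q\to\infty$. The next lemma adapts the outer bound of [6] to the encoders (2).

**Lemma 5.1.** *For every feedback code and $i=1,2$,*
$$\tfrac1nI(W;Y)\le\Delta(Y)+\varepsilon_Q,\tag{7}$$
$$\Delta(Y)\le\tfrac1n\bigl[h(X_i+Z|Y,W)-h(Z)\bigr]+\varepsilon_Q\le C(P_i/N)+\varepsilon_Q.\tag{8}$$

*Proof.* The noise $Z(k)$ is independent of the states and of the inputs at time $k$. Hence both $Y$ and $2S_2-Y$ have second moment at most $2nQe^{2\varepsilon_Q}$. The first fact gives (7). The second gives
$$h(S_2|Y,W)\le h(S_2-Y/2)\le\tfrac n2\log(\pi eQ)+n\varepsilon_Q.\tag{9}$$

Put $A=X_1+Z$. The variables $(S_1^{k-1},S_2^n,Y^n,W)$ determine $X_2^k$. They therefore determine $A^{k-1}$ and $S_1(k)+A(k)$. By the chain rule,
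$$h(S_1|Y,W,S_2)\le\sum_kh\bigl(A(k)\,\big|\,A^{k-1},Y,W\bigr)=h(A|Y,W).\tag{10}$$

Since $h(Y|W,S_1,S_2)=h(Z)$,
$$h(Y|W)=n\log(2\pi eQ)+h(Z)-h(S_2|Y,W)-h(S_1|Y,W,S_2).$$
Substituting (9) and (10) gives the first inequality in (8) for $i=1$. The second follows from $\mathbb E\|A\|^2\le n(P_1+N)$. The case $i=2$ is symmetric. ∎

By Fano's inequality, every pair in $\mathcal C_{fb}(Q)$ satisfies
$$R_1+R_2\le C(P_{\min}/N)+2\varepsilon_Q.$$
Letting $Q\to\infty$ completes the proof of Theorem 3.2. ∎

### B. Proof of Theorem 3.3

Both converses without feedback use the following lemma. It is a one-sided relative of the entropy continuity estimate of Polyanskiy and Wu [17]. Step 1 below also follows their use of Talagrand's inequality.

**Lemma 5.2.** *Let $Y=U+Z$, where $U$ is square integrable, $F$ takes finitely many values, and $Z\sim\mathcal N(0,NI_n)$ is independent of $(U,F)$. Put $\hat Z=\mathbb E[Z|Y,F]$. Then every square integrable $V$ on the same probability space satisfies*
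$$h(Y+V|F)\le h(Y|F)+\frac{\mathbb E\langle V,\hat Z\rangle}N+\frac{\mathbb E\|V\|^2}{2N}.$$

*Proof.* Let $p_f$ be the density of $Y$ given $F=f$. The function $\log p_f(y)+\|y\|^2/(2N)$ is the logarithm of a Laplace transform, so it is convex. Also, $\nabla\log p_F(Y)=-\hat Z/N$. The tangent inequality gives
$$-\log p_F(Y+V)\le-\log p_F(Y)+\frac{\langle V,\hat Z\rangle}N+\frac{\|V\|^2}{2N}.$$
Take expectations and use $h(Y+V|F)\le-\mathbb E\log p_F(Y+V)$. ∎

Let $s=P/N$ and suppose that $C^+_{nf}=C(s)$. Then there are codes without feedback, with $L$ messages per user, such that $\frac1n\log L\to C(s)$ and the error probability vanishes. The inputs $X_1,X_2$ and the noise $Z$ are independent. Put
$$F=W_1+W_2,\qquad\psi(V)=\tfrac1n\bigl[h(V)-h(Z)\bigr],$$
and define $\psi(V|F)$ likewise. Note that $\log L\le H(F)\le\log2L$.

**Step 1: rescaled outputs have nearly Gaussian entropy.** Fano's inequality gives $\psi(X_i+Z)\ge C(s)-o(1)$. So $X_2+Z$ has divergence $o(n)$ from $G\sim\mathcal N(0,(P+N)I)$. By Talagrand's inequality we may write $G=X_2+Z+V$, where $\mathbb E\|V\|^2=o(n)$ and $(X_2,Z,V)$ is independent of $X_1$.

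Apply Lemma 5.2 with no conditioning, and use the Cauchy–Schwarz inequality with $\mathbb E\|\hat Z\|^2\le nN$. For fixed $c>0$ this gives
$$h(cX_1+X_2+Z)\ge h(cX_1+G)-o(n).$$
If $c^2\le1+s$, then $cX_1+G$ is distributed as $c(X_1+Z)$ plus independent Gaussian noise of variance $P+N-c^2N$. By the EPI,
$$\psi(cX_1+X_2+Z)\ge C\bigl((1+c^2)s\bigr)-o(1).\tag{11}$$
The same holds with the users exchanged.

If $c\le1$, then $c(X_1+X_2)+Z$ is distributed as $cY$ plus independent Gaussian noise of variance $(1-c^2)N$. By the EPI and the case $c=1$ of (11),
$$\psi\bigl(c(X_1+X_2)+Z\bigr)\ge C(2c^2s)-o(1).\tag{12}$$

**Step 2: three perturbations.** Fix $0<\delta<1$ with $(1+\delta)^2\le1+s$, and put
$$Y_1=Y+\delta X_1,\qquad Y_2=Y+\delta X_2,\qquad Y_3=Y-\delta(X_1+X_2).$$
The three perturbations sum to zero, and their energies total at most $6n\delta^2P$. When Lemma 5.2 is added over the three, the linear terms cancel. Hence
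$$\sum_{j=1}^3\psi(Y_j|F)\le3\psi(Y|F)+3\delta^2s.\tag{13}$$

The inputs are independent and $F$ is decodable, so
$$\psi(Y|F)\le C(2s)-C(s)+o(1).$$
For $j=1,2$ we have $I(F;Y_j)\le\log2L$. So (11) gives
$$\psi(Y_j|F)\ge C\bigl((1+(1+\delta)^2)s\bigr)-C(s)-o(1).$$
For the third output,
$$I(F;Y_3)\le I(F;W_2)+I(W_1;Y_3|W_2)\le\log2+nC\bigl((1-\delta)^2s\bigr).$$
So (12) gives
$$\psi(Y_3|F)\ge C\bigl(2(1-\delta)^2s\bigr)-C\bigl((1-\delta)^2s\bigr)-o(1).$$

Substituting in (13) and letting $n\to\infty$,
$$
\Bigl[2C\bigl((1+(1+\delta)^2)s\bigr)+C\bigl(2(1-\delta)^2s\bigr)-3C(2s)\Bigr]+\Bigl[C(s)-C\bigl((1-\delta)^2s\bigr)\Bigr]\le3\delta^2s.
$$
As $\delta\to0$, the first bracket is $O(\delta^2)$ and the second is $\delta s/(1+s)+O(\delta^2)$. This is a contradiction for small $\delta$. ∎

### C. Proof of Theorem 3.4

Assume $P_1\le P_2$, and suppose that the compact set $\mathcal C_{nf}$ contains a pair with sum $C(P_1/N)$. Put $\gamma=1+N/P_1$. We must show that $P_2\ge\gamma^2P_1$.

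By Fano's inequality and (7), there is a sequence of codes without feedback, with $n\to\infty$ and $Q\to\infty$, such that
$$\Delta(Y)\ge C(P_1/N)-o(1).\tag{14}$$
Put $A=X_1+Z$. Then (8) gives
$$\mathsf N(A|Y,W)\ge P_1+N-o(1).\tag{15}$$

Without feedback, the inputs do not depend on the noise. We may therefore rescale an input and replace the noise, and apply Lemma 5.1 to the result. For fixed $c>0$ and i.i.d. $\mathcal N(0,\tau)$ noise $Z_\tau$ independent of $(W,S_1,S_2)$,
$$\Delta(S_1+S_2+cX_1+X_2+Z_\tau)\le C\bigl(\min\{c^2P_1,P_2\}/\tau\bigr)+o(1).\tag{16}$$

**Step 1: $(Y,W)$ nearly determines $\Xi:=Z-(\gamma-1)X_1$.** Put $\hat Z=\mathbb E[Z|Y,W]$. For small fixed $\delta>0$, (16) gives
$$\Delta(Y+\delta\Xi)\le C\Bigl(\frac{(1-\delta N/P_1)^2P_1}{(1+\delta)^2N}\Bigr)+o(1)=C(P_1/N)-\delta+O(\delta^2)+o(1),$$
$$\Delta(Y-\delta Z)\le C\Bigl(\frac{P_1}{(1-\delta)^2N}\Bigr)+o(1)=C(P_1/N)+\frac\delta\gamma+O(\delta^2)+o(1).$$
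On the other hand, Lemma 5.2 and (14) give
$$\Delta(Y+V)\ge C(P_1/N)-\frac{\mathbb E\langle V,\hat Z\rangle}{nN}-\frac{\mathbb E\|V\|^2}{2nN}-o(1).$$
Compare these bounds for $V=\delta\Xi$ and $V=-\delta Z$, using $\mathbb E\langle Z,\hat Z\rangle=\mathbb E\|\hat Z\|^2$. Pass to the limit along the sequence, and then let $\delta\to0$. This yields
$$\tfrac1n\mathbb E\langle\Xi,\hat Z\rangle\ge N-o(1),\qquad\tfrac1n\mathbb E\|\hat Z\|^2\le N/\gamma+o(1).$$
Since $\frac1n\mathbb E\|\Xi\|^2\le N+N^2/P_1=\gamma N$, expanding the square gives
$$\tfrac1n\mathbb E\|\Xi-\gamma\hat Z\|^2\to0.\tag{17}$$

**Step 2: a virtual output with little noise.** Fix $0<\eta<N$ and put $\beta=1-\eta/N$. Split $Z=Z'+Z''$ into independent white Gaussian parts of variances $\beta N$ and $\eta$, independent of $(W,S_1,S_2)$. Define
$$\tilde X=X_1+Z'',\qquad\tilde Y=S_1+S_2+\gamma\tilde X+X_2=Y-\Xi+\gamma Z''.$$
By (17),
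$$\mathsf N(\tilde Y|Y,W)\le\gamma^2\eta+o(1).\tag{18}$$
Conditioning on $(W,S_1,S_2,Z)$ shows that
$$\mathsf N(\tilde Y|A,Y,W)\ge\mathsf N(\gamma Z''|Z)=\gamma^2\eta\beta.$$
Therefore $\frac1nI(A;\tilde Y|Y,W)\le-\frac12\log\beta+o(1)$. Together with (15), this gives
$$\mathsf N(A|Y,\tilde Y,W)\ge\beta(P_1+N)-o(1).\tag{19}$$

Put $u=\mathsf N(\tilde X|\tilde Y,W)$ and $v=\mathsf N(Y|\tilde Y,W)$. The noise $Z'$ is independent of $(\tilde X,\tilde Y,W)$, and
$$Y-\tilde Y=Z'-(\gamma-1)\tilde X,\qquad A=Z'+\tilde X.$$
This linear map has determinant $\gamma$ in each coordinate. Computing the joint entropy given $(\tilde Y,W)$ in two ways,
$$\gamma^2u\,\beta N=v\,\mathsf N(A|Y,\tilde Y,W).$$
By (19), $u\ge(1-o(1))\,vP_1/(\gamma N)$. The EPI now gives
$$v\ge\beta N+(\gamma-1)^2u\ge\beta N+(1-o(1))\,\frac{\gamma-1}{\gamma}\,v,$$
and hence
$$v\ge\gamma\beta N-o(1).\tag{20}$$

**Step 3: the bound for user 2.** By (14), (18) and (20),
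$$\Delta(\tilde Y)=\Delta(Y)+\tfrac1n\bigl[h(Y|\tilde Y,W)-h(\tilde Y|Y,W)\bigr]\ge\tfrac12\log\frac{\beta P_1}{\eta}-o(1).$$
But $\tilde Y$ has the form in (16), with $c=\gamma$ and $\tau=\gamma^2\eta$. So
$$\Delta(\tilde Y)\le C\bigl(P_2/(\gamma^2\eta)\bigr)+o(1).$$
It follows that $\beta P_1\le\eta+P_2/\gamma^2$. Letting $\eta\to0$ gives $P_2\ge\gamma^2P_1$, that is, $\sqrt{P_1P_2}\ge P_1+N$. ∎

### D. Proof of Theorem 3.5

**Achievability.** After orthogonal changes of coordinates, $H_1$ is diagonal, with gains $\kappa_\ell$ and water-filling powers $p_\ell$. Given $0<R<\min\{C_1,C_2\}$, choose rates $0<R_\ell<C(\kappa_\ell^2p_\ell/N)$ on the active coordinates, with $\sum_\ell R_\ell=R$.

Run the column scheme of Section IV on each active output coordinate $\ell$, with its own $a_\ell$ and $M_\ell$. There, $\kappa_\ell X_{1,\ell}$ plays the role of $X_1$, with power $\kappa_\ell^2p_\ell$. The $\ell$th coordinate of $H_2X_2+S_2$ replaces $X_2+S_2$ in (4), which defines $t_\ell(b,j)$.

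Row $j$ of block $b-1$ carries the tuple $(t_\ell(b,j))_\ell$, using a code for the channel $H_2X_2+Z$. There are at most $2^de^{mR}$ tuples and $R<C_2$. So $T_1$ again recovers all the indices and the noise with probability tending to one. The analysis of Section IV then applies to each coordinate.

**Converse.** The noise $Z(k)$ is independent of $X_i(k)$. The Gaussian entropy bound and the concavity of $\log\det$ therefore give
$$\sum_kh\bigl(H_iX_i(k)+Z(k)\bigr)-h(Z)\le nC_i.$$
With this bound, Section V-A applies in dimension $nd$, with $H_iX_i$ in place of $X_i$. The received powers are at most $\|H_i\|^2P_i$, so the correction term still vanishes as $Q\to\infty$. ∎

## VI. Conclusions

One transmitter can supply the precancellation for the other, including the precancellation of its own signal. With one noiseless feedback link, the two-user Gaussian MAC then acts as a noiseless adder at the capacity of the weaker user. This determines the feedback computation capacity, and the strong-interference capacity region when the future of the state is split and its past is shared. On the scalar channel with equal powers, feedback strictly increases both at every signal-to-noise ratio.

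The scheme relies on one transmitter learning the noise exactly. It does not settle the cases of three or more users, noisy feedback, or no access to the other transmitter's past state. Our computation result also concerns sums over a growing alphabet, and makes no claim about componentwise sums over a fixed small one.

## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[2] N. Merhav and T. Weissman, "Coding for the feedback Gel'fand–Pinsker channel and the feedforward Wyner–Ziv source," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[4] W. Wu, S. Vishwanath and A. Arapostathis, "On the capacity of multiple access channels with state information and feedback," arXiv:cs/0606014, 2006.

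[5] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[6] T. Philosof, R. Zamir, U. Erez and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011. Theorem numbers follow arXiv:0904.1892.

[7] M. P. Wilson, K. Narayanan, H. D. Pfister and A. Sprintson, "Joint physical layer coding and network coding for bidirectional relaying," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] A. Khisti, B. Hern and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," arXiv:1206.3138, 2012.

[10] C. Suh, N. Goela and M. Gastpar, "Approximate feedback capacity of the Gaussian multicast channel," arXiv:1205.4168, 2012.

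[11] S. Hajizadeh and G. A. Hodtani, "State-dependent multiple access channels with feedback," arXiv:1212.3550, 2012.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[15] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[16] A. Lapidoth, L. Wang and Y. Yan, "Message-cognizant assistance and feedback for the Gaussian channel," arXiv:2310.15768, 2023.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
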